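# Quantum Search with Graphical Constraints: A Doubly Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—A target is drawn from a distribution $P$ on the $n$ vertices of a known connected graph, and we may only ask whether it lies in a connected set. Karbasi and Zadimoghaddam find it with $4H(P)+2$ queries on average, and no classical strategy goes below the entropy $H(P)$. We determine how far this bound can be lowered when the same oracle is queried in superposition. Without constraints, one such query suffices.

On every 3-connected graph, $6\log(1+H(P))+7$ quantum queries suffice on average, and $O(\log\log n)$ suffice in the worst case. Our main result is a matching lower bound. For every fixed $k$ and all large $n$, we construct a $k$-connected graph and a distribution that require $\Omega(\log\log n)$ quantum queries, and hence $\Omega(\log H(P))$, with a constant independent of $k$. As a by-product, on a 3-connected graph with positive probabilities, a list of classical queries fixed in advance identifies the target after at most $12H(P)+7$ answers on average.

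## I. INTRODUCTION

The cost of locating an object depends on which questions may be asked about it. In the model of Karbasi and Zadimoghaddam [1], the objects are the $n$ vertices of a connected graph $G$, and every question has the form

"Does the connected set $A$ contain the target?"

They give three strategies. Their costs are $H(P)+\lceil\log R_G\rceil+2$, $\lceil\log n\rceil$ and $4H(P)+2$, where $P$ is the distribution of the target and $R_G$ is the radius.

Classically, little room is left. Entropy is a lower bound on every graph, and $H(P)+1$ follows from later work [2]. The graph therefore affects the optimal cost by at most one query.

The entropy bound disappears if the oracle can be queried in superposition. On the complete graph, one query then replaces the whole Huffman tree [3], [4]. Any further cost is caused by the graphical constraints alone, and we ask how large it can be. The table gives the answer, counting oracle calls only. Each entry is the worst case over the stated class, and the last column ranges over distributions of entropy at most $h$, as $h\to\infty$.

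| Constraint graphs | $n$ vertices | Entropy at most $h$ |
|---|---|---|
| connected, or 2-connected | $\Theta(\log n)$ | $\Theta(h)$ |
| $k$-connected, any fixed $k\ge3$ | $\Theta(\log\log n)$ | $\Theta(\log h)$ |
| complete | $1$ | $1$ |

The first and last rows follow from known techniques, and the middle row is our contribution. Three-connectivity allows an exponential improvement on the bounds of [1]. No fixed amount of further connectivity gains more than an absolute constant factor in the worst case. We also observe that the term $\log R_G$ in the first bound of [1], which is unnecessary classically, gives the order of the quantum cost on every tree.

Section II discusses earlier work. Sections III and IV set up the notation and the problem. Section V contains the theorems and their proofs, and Section VI concludes.

## II. RELATED WORK

Dagan, Filmus, Gabizon and Moran [2] showed that comparisons and equality tests achieve $H(P)+1$. Their result applies to any connected graph, because the vertices can be ordered so that every prefix is connected. Finer additive bounds appear in [5], and general query families are studied in [6]. All of these results are classical.

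Two quantum cases are well understood. Terhal and Smolin [4] used the Bernstein–Vazirani algorithm [3] to solve unconstrained search with one query. Search in an ordered list needs $\Omega(\log n)$ quantum queries [7], [8], although a constant factor can be saved [9]. The general lower bounds for quantum exact learning [10] give only a constant here, since every candidate set can be halved and at least $n$ queries are allowed. We know of no earlier $o(\log n)$ upper bound, and no unbounded lower bound, for the class of 3-connected graphs.

Our upper bound combines [3] with heavy paths [11] and independent spanning trees [12], [13]. Our lower bound uses the adversary method [14]. The harmonic weights and the use of Hilbert's inequality come from Høyer, Neerbek and Shi [8]. Their argument relies on queries being intervals, whereas connected sets in our graphs can have many holes. Controlling the holes is the new step. The hard graph iterates a familiar device, a clique with something attached to each $k$-subset, which is used in [15] to limit packings of connected dominating sets.

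Non-adaptive tests under graph constraints are studied in [16], [17]. The labels in our classical by-product follow a standard method for labelling trees [18].

## III. DEFINITIONS AND NOTATION

We write $\log$ for the logarithm to base 2.

*Definition 1:* Let $G=(V,E)$ be connected, with $|V|=n$. As in [1], a set is *proper* if it induces a connected subgraph. The *radius* is $R_G=\min_v\max_u d_G(u,v)$. The graph is *$k$-connected* if $n>k$ and it stays connected whenever fewer than $k$ vertices are deleted.

*Definition 2:* A *demand* is a distribution $P=(p_t)_{t\in V}$. Its entropy is $H(P)=\sum_t p_t\log(1/p_t)$.

*Definition 3:* The *quantum constrained oracle* for target $t$ acts by
$$|A\rangle|b\rangle\mapsto|A\rangle\,|b\oplus\mathbf 1[t\in A]\rangle$$
when $A$ is proper. It acts as the identity otherwise, since the ERROR response of [1] says nothing about $t$. A set *splits* two vertices if it contains exactly one of them.

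*Definition 4:* In a rooted spanning tree, let $w(v)$ be the total demand of the subtree of $v$. At each non-leaf vertex, call the edge to one child of largest $w$ *heavy*, and the edges to the other children *light*. Deleting the light edges leaves paths, possibly single vertices, called *chains*. The *rank* $\lambda(v)$ is the number of light edges between the root and $v$.

Of any two vertices on a chain, one is an ancestor of the other. Descending a light edge at least halves $w$, so $\lambda(t)\le\log(1/p_t)$.

We use two published results.

*Fact 1 ([12], [13]):* For every vertex $r$ of a 3-connected graph there are three spanning trees such that, for every $v$, no two of the three tree paths from $r$ to $v$ share an interior vertex.

*Fact 2 (Hilbert's inequality [19]):* For nonnegative sequences, $\sum_{i,j\ge0}a_ib_j/(i+j+1)\le\pi\|a\|_2\|b\|_2$. Consequently, for $F_1,\dots,F_m\ge0$ and any $s$,
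$$\sum_{i\le s<j}\frac{F_iF_j}{j-i}\le\frac\pi2\sum_iF_i^2.\tag{1}$$

## IV. PROBLEM STATEMENT

A *quantum search policy* knows $G$ and $P$. Between oracle calls it may perform arbitrary quantum operations and measurements, and it must eventually output the target without error. Let $C(t)$ be its expected number of calls when the target is $t$.

**QUANTUM SEARCH THROUGH A CONSTRAINED ORACLE:** Determine
$$Q(G,P)=\inf\sum_tp_tC(t)\qquad\text{and}\qquad Q(G)=\inf\max_tC(t),$$
where both infima are over quantum search policies.

Clearly $Q(G,P)\le Q(G)$. Our lower bounds also apply, up to constants, to policies that err with probability at most $1/3$ on each target. Such a policy can check its output with a singleton query and restart on failure, at expected cost at most $\frac32(C(t)+1)$.

## V. MAIN RESULTS

We begin with the radius, which introduces the two tools used later. We then prove the upper bound for 3-connected graphs, the matching lower bound, and the classical by-product.

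### A. Trees and Cycles: The Radius Returns

*Theorem 5.1:* Every connected graph satisfies $Q(G)\le\lceil\log(R_G+1)\rceil+1$. Every tree satisfies $Q(G)\ge\ln(R_G+1)/(512\pi)$. A cycle with uniform demand satisfies $Q(G,P)\ge\ln(n/2)/(512\pi)$.

*Proof:* The upper bound rests on the following form of the Bernstein–Vazirani algorithm.

*Lemma 5.2:* Let $D_0,D_1,\dots,D_s$ be disjoint proper sets such that each $D_i$, $i\ge1$, has an edge to $D_0$. If the target is known to lie in $D_1\cup\dots\cup D_s$, one quantum query determines which of these sets contains it.

*Proof:* Give $D_1,\dots,D_s$ distinct names $z_1,\dots,z_s\in\{0,1\}^b$. For $y\in\{0,1\}^b$, let $A_y$ be the union of $D_0$ and all $D_i$ with $y\cdot z_i$ odd. Every $A_y$ is proper. Prepare
$$2^{-b/2}\sum_y|y\rangle|A_y\rangle\,\frac{|0\rangle-|1\rangle}{\sqrt2},$$
call the oracle, and uncompute $A_y$. If $t\in D_i$, the first register is now $2^{-b/2}\sum_y(-1)^{y\cdot z_i}|y\rangle$. The Hadamard transform maps this state to $|z_i\rangle$. ■

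Following the first algorithm of [1], use binary search on the balls around a central vertex. This finds the target's distance $d$ from that vertex in $\lceil\log(R_G+1)\rceil$ queries. If $d>0$, apply Lemma 5.2 to the ball of radius $d-1$ and the single vertices at distance $d$.

For the lower bounds we use an average-case form of the adversary method.

*Lemma 5.3:* Let $U_1,\dots,U_m$ be jointly distributed random vertices that are always distinct, and let $P$ be the average of their distributions. Let $g\ge0$ be supported on $\{1,\dots,\lfloor m/2\rfloor\}$, and put $S=\sum_dg(d)$. Suppose that for every proper $A$ and every $f:V\to[0,\infty)$,
$$\mathbb E\sum_{i<j}g(j-i)f(U_i)f(U_j)\,\mathbf 1[A\text{ splits }U_i,U_j]\le K\,\mathbb E\sum_if(U_i)^2.\tag{2}$$
Then $Q(G,P)\ge S/(512K)$.

*Proof:* Take a policy of average cost $\bar C$, and abort it if it attempts more than $q=\lfloor64\bar C\rfloor$ calls. By Markov's inequality, its failure probabilities $\varepsilon_t$ satisfy $\sum_tp_t\varepsilon_t\le1/64$. Hence $\sum_tp_t\sqrt{\varepsilon_t}\le1/8$.

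Defer all measurements and pad to exactly $q$ calls. Let $\psi_t^s$ be the state after $s$ calls on target $t$, and define
$$\Phi_s=\mathbb E\sum_{i<j}g(j-i)\,\bigl|\langle\psi^s_{U_i},\psi^s_{U_j}\rangle\bigr|.$$
Unitaries between calls preserve this quantity. Initially,
$$\Phi_0=\sum_d(m-d)g(d)\ge mS/2.$$

For $u\ne v$, decomposing the final states according to whether the output is $u$ gives $|\langle\psi_u^q,\psi_v^q\rangle|\le\sqrt{\varepsilon_u}+\sqrt{\varepsilon_v}$. Therefore
$$\Phi_q\le2S\sum_i\mathbb E\sqrt{\varepsilon_{U_i}}\le mS/4.$$

Now consider one call. Let $f_A(t)$ be the norm of the component of the state whose query register holds $A$, just before the call, on target $t$. Then $\sum_Af_A(t)^2=1$. The oracles for $u$ and $v$ agree on this component unless $A$ is proper and splits $u,v$. So the inner product changes by at most $2\sum f_A(u)f_A(v)$, summed over such $A$. By (2), the call decreases $\Phi$ by at most $2Km$.

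It follows that $64\bar C\ge q\ge S/(8K)$. ■

In a tree, let $U_1,\dots,U_m$ be the vertices of a longest path in order, so that $m\ge2R_G$. In a cycle, list all $n$ vertices in cyclic order. Take $g(d)=1/d$ for $1\le d\le m/2$, so that $S\ge\ln(\lfloor m/2\rfloor+1)$.

In both cases, membership in a proper set changes at most twice along the list, and every split pair straddles a change. Thus (1) gives (2) with $K=\pi$, and the theorem follows. ■

### B. Three Trees: An Exponential Saving

A spanning tree may be deep, but its ranks are small. It is therefore cheap to find the chain that contains the target. Searching along that chain could be expensive, so Algorithm 1 changes trees instead.

---

**Algorithm 1** Intersecting three chains

**Input:** A 3-connected graph $G$ and a demand $P$.

1. Choose a vertex $r$ and query $\{r\}$. If the answer is YES, output $r$.
2. For each of the three trees of Fact 1, rooted at $r$:
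   - Find the rank $\lambda$ of the target, using the sets $V_j=\{v:\lambda(v)\le j\}$.
   - If $\lambda=0$, record the chain of $r$. Otherwise apply Lemma 5.2 to $V_{\lambda-1}$ and the chains of rank $\lambda$, and record the chain found.
3. Output the vertex other than $r$ that lies on all three recorded chains.

---

*Theorem 5.4:* If $G$ is 3-connected, then for every demand $P$,
$$Q(G,P)\le6\log(1+H(P))+7.$$
Moreover, $Q(G)\le6\log(1+\log n)+7$.

*Proof:* Each $V_j$ is closed under taking ancestors, so it is proper. Each chain of rank $\lambda\ge1$ is joined to $V_{\lambda-1}$ by a light edge. Hence Step 2 is legal, and all three recorded chains contain the target. The next lemma shows that the output is unique.

*Lemma 5.5:* Three chains, one from each tree of Fact 1, have at most one common vertex other than $r$.

*Proof:* Suppose that $u$ and $v$ are two such vertices. In each tree one is an ancestor of the other. The same vertex, say $u$, is the ancestor in at least two trees. It is then interior to two of the paths from $r$ to $v$, contradicting Fact 1. ■

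To find $\lambda$, query $V_{2^a-2}$ for $a=1,2,\dots$ until the answer is YES. At that point $2^{a-1}\le\lambda+1<2^a$, and $a-1$ further queries determine $\lambda$. Including the quantum query, one tree costs at most $2a\le2\log(1+\lambda)+2$. Thus, whenever $p_t>0$,
$$C(t)\le6\log\bigl(1+\log(1/p_t)\bigr)+7.$$
Jensen's inequality gives the first bound. Running the algorithm with the uniform demand gives the second. ■

### C. The Matching Lower Bound

*Theorem 5.6:* There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$ and every integer
$$1\le k\le\frac{\log\log n}{16\log\log\log n},$$
there are a $k$-connected graph $G$ on $n$ vertices and a demand $P$ such that
$$Q(G,P)\ge c\log\log n\ge c\log H(P).$$

The graph is a tree of cliques, and the hard task is to learn the depth of the target. A proper set can omit many vertices from every clique along a particular branch. However, each clique with at least $k$ omissions cuts off one of its children. A random branch therefore meets few such cliques, and this will be enough to verify (2).

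*Proof:* Put $L=\log\log n$ and
$$\ell=\lfloor L/3\rfloor,\qquad m=4^\ell,\qquad M=k\ell^2,\qquad\Delta=\binom Mk.$$
Since $\Delta\le(e\ell^2)^k\le L^{2k}$, we have $2\log\Delta\le4k\log L\le L/4\le\ell$. That is,
$$\Delta^2\le2^\ell.\tag{3}$$

**The graph.** Take a complete $\Delta$-ary tree with $m$ nodes on each root-to-leaf branch. Replace each node $x$ by a clique $B_x$ of $M$ new vertices, called its *bag*. Put the children $y$ of each non-leaf node $x$ in bijection with the $k$-subsets of $B_x$. Call the subset $\Gamma_y$ assigned to $y$ its *gate*, and join every vertex of $B_y$ to every vertex of $\Gamma_y$.

Since $M\le\Delta$, the number of vertices so far is at most
$$M\Delta^m\le\Delta^{2m}\le2^{\ell4^\ell}\le2^{8^\ell}\le n.$$
Bring the total to $n$ by adding vertices, each adjacent to exactly the root bag. After fewer than $k$ deletions, every bag and every gate is still nonempty. Hence $G$ is $k$-connected.

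**The demand and the weights.** Choose a branch $x_1,\dots,x_m$ by starting at the root and repeatedly moving to a uniformly random child. Given the branch, choose the vertices $U_i\in B_{x_i}$ uniformly and independently. Let $P$ be the average of their distributions.

Set $g(d)=1/d$ for $2^\ell<d\le m/2$, and $g(d)=0$ otherwise. The support consists of $\ell-1$ dyadic blocks, each contributing between $1/2$ and $1$ to $S=\sum_dg(d)$. Together with (3), this gives
$$\frac{\ell-1}2\le S\le\ell,\qquad\sum_dg(d)^2\le2^{-\ell}\le\Delta^{-2}.\tag{4}$$

Fix a proper set $A$. Call a node $x$ *live* if $A$ meets $B_x$. Call it *porous* if it is live and $|B_x\setminus A|\ge k$. Let $N_i$ be the number of porous nodes among $x_i,\dots,x_m$.

*Lemma 5.7:* The live nodes of any branch are consecutive. Moreover,
$$\mathbb E[N_i\mid x_i]\le\Delta,\qquad\mathbb E[N_i^2\mid x_i]\le2\Delta^2.$$

*Proof:* For a non-root node $y$, every edge leaving the union of the bags at or below $y$ joins $B_y$ to $\Gamma_y$. Suppose that $x_i$ and $x_j$ are live, with $i<j$. Since $A$ is connected, it meets both $B_{x_s}$ and $\Gamma_{x_s}$ for every $i<s\le j$. This proves the first claim. It also shows that if the branch leaves a live node through a gate disjoint from $A$, then no later node is live.

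At a porous non-leaf node, at least one of the $\Delta$ children has a gate disjoint from $A$. The event $N_i>s$ requires the branch to avoid such a child at each of the first $s$ porous nodes from $x_i$ onward. Hence
$$\Pr[N_i>s\mid x_i]\le(1-1/\Delta)^s.$$
Summing over $s\ge0$ with weights $1$ and $2s+1$ gives the two moment bounds. ■

*Lemma 5.8:* Inequality (2) holds with $K=9$.

*Proof:* Given $f\ge0$, define
$$F_i=\Bigl(\frac1M\sum_{v\in B_{x_i}}f(v)^2\Bigr)^{1/2},\qquad Z=\mathbb E\sum_iF_i^2=\mathbb E\sum_if(U_i)^2.$$
Note that $F_i$ depends only on $x_i$.

Let $e_{ij}$ be the expectation of $f(U_i)f(U_j)\mathbf 1[A\text{ splits }U_i,U_j]$ conditional on the branch. By conditional independence and Cauchy–Schwarz, $e_{ij}\le F_iF_j$. Also, $e_{ij}=0$ if neither $x_i$ nor $x_j$ is live. We bound the contributions to $\mathbb E\sum_{i<j}g(j-i)e_{ij}$ of four kinds of pairs, which together cover all remaining cases.

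*1) Exactly one of the two nodes is live.* The pair straddles one of the two ends of the live interval. Apply (1) on each branch and take expectations. These pairs contribute at most $\pi Z$.

*2) Both nodes are live and neither is porous.* In each of the two bags, the fraction of vertices outside $A$ is less than $k/M=\ell^{-2}$. By Cauchy–Schwarz, the conditional mean of $f(U_i)\mathbf 1[U_i\notin A]$ is at most $F_i/\ell$, and likewise for $j$. A split pair has a vertex outside $A$, so $e_{ij}\le2F_iF_j/\ell$. For each $d$ we have $\sum_iF_iF_{i+d}\le\sum_iF_i^2$. By (4), these pairs contribute at most $2SZ/\ell\le2Z$.

*3) The deeper node $x_j$ is porous.* By Cauchy–Schwarz, the square of the contribution is at most
$$\Bigl(\mathbb E\sum_{i<j}F_i^2\,\mathbf 1[x_j\text{ porous}]\Bigr)\Bigl(\mathbb E\sum_{i<j}g(j-i)^2F_j^2\Bigr).$$
The first factor is at most $\sum_i\mathbb E[F_i^2N_i]\le\Delta Z$, by conditioning on $x_i$ and using Lemma 5.7. The second is at most $\Delta^{-2}Z$, by (4). These pairs contribute at most $Z$.

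*4) The shallower node $x_i$ is porous.* Here $N_i\ge1$, so we may write
$$g(j-i)F_iF_j=\bigl(g(j-i)F_iN_i\bigr)\cdot\frac{F_j}{N_i}.$$
By Cauchy–Schwarz, the square of the contribution is at most
$$\Bigl(\mathbb E\sum_{i<j}g(j-i)^2F_i^2N_i^2\Bigr)\Bigl(\mathbb E\sum_jF_j^2\sum_{i:\ x_i\text{ porous}}N_i^{-2}\Bigr).$$
By (4) and Lemma 5.7, the first factor is at most $\Delta^{-2}\sum_i\mathbb E[F_i^2N_i^2]\le2Z$. On any branch, the values of $N_i$ at the porous nodes are distinct positive integers. The second factor is therefore at most $(\pi^2/6)Z\le2Z$. These pairs contribute at most $2Z$.

The total is at most $(\pi+5)Z\le9Z$. ■

Lemmas 5.3 and 5.8, together with (4), give
$$Q(G,P)\ge\frac{\ell-1}{9216}.$$
Since $\ell=\lfloor(\log\log n)/3\rfloor$ and $H(P)\le\log n$, the theorem follows. ■

Theorems 5.4 and 5.6 prove the middle row of the table in Section I. For the lower bound in its last column, take $n=\lfloor2^h\rfloor$. The first row follows in the same way from the cycle in Theorem 5.1 and the upper bounds of [1].

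### D. A Classical By-product: Search without Adaptivity

Lemma 5.5 also shows that, on 3-connected graphs, a cost of $O(H(P)+1)$ does not require the questions to depend on the answers. A *fixed list* is a sequence of proper sets that are queried classically, in order, until the answers determine the target.

*Theorem 5.9:* If $G$ is 3-connected and every $p_t$ is positive, some fixed list has average cost at most $12H(P)+7$. On a cycle with uniform demand, every fixed list has average cost at least $n/4$.

*Proof:* Consider one tree from Fact 1. For a chain $D$, let $w(D)$ be the value of $w$ at its top vertex. The chains $D'$ hanging from $D$ satisfy $\sum w(D')\le w(D)$ and $w(D')\le w(D)/2$. By Kraft's inequality, they can be given nonempty prefix-free words of lengths
$$\Bigl\lceil\log\frac{w(D)}{w(D')}\Bigr\rceil\le2\log\frac{w(D)}{w(D')}.$$
Label each vertex by concatenating the words met on the way from the root. The label of $t$ determines its chain. By telescoping, it has length at most $2\log(1/p_t)$.

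For $b\in\{0,1\}$, let $A_{i,b}$ consist of the vertices whose label is shorter than $i$ or has $i$-th bit $b$. This set contains the root and is closed under taking ancestors, so it is proper. The answers for $A_{i,0}$ and $A_{i,1}$ either reveal the $i$-th bit or show that the label has ended.

List $\{r\}$ first. Then, for $i=1,2,\dots$, list these two sets for each of the three trees. After at most $1+6(2\log(1/p_t)+1)$ queries, all three chains are known, and Lemma 5.5 identifies $t$. Averaging gives $12H(P)+7$.

On a cycle, $q$ proper sets split the endpoints of at most $2q$ edges. An identified vertex must be split from both of its neighbours, so the first $q$ answers identify at most $2q$ targets. The $j$-th cheapest target thus costs at least $j/2$, and the average is at least $n/4$. ■

## VI. CONCLUSION

With quantum access to the constrained oracle, the bound $4H(P)+2$ of [1] improves to $O(\log(2+H(P)))$ on every 3-connected graph. For each fixed $k\ge3$, this order is optimal over the class of $k$-connected graphs. On cycles with uniform demand, only a constant factor can be saved.

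Our lower bound persists for connectivity up to a constant multiple of $\log\log n/\log\log\log n$. We leave open the smallest connectivity, as a function of $n$, that guarantees a constant number of quantum queries.

## REFERENCES

[1] A. Karbasi and M. Zadimoghaddam, "Compression with graphical constraints: An interactive browser," in *ISIT*, 2011.

[2] Y. Dagan, Y. Filmus, A. Gabizon, and S. Moran, "Twenty (simple) questions," in *STOC*, 2017. arXiv:1611.01655.

[3] E. Bernstein and U. Vazirani, "Quantum complexity theory," *SIAM J. Comput.*, vol. 26, 1997.

[4] B. M. Terhal and J. A. Smolin, "Single quantum querying of a database," *Phys. Rev. A*, vol. 58, 1998.

[5] Y. Dagan, Y. Filmus, and S. Moran, "Asymptotic redundancy and prolixity," manuscript.

[6] J. Zhou, H. Rong, and C. Lin, "When membership queries match the cost of coding," arXiv:2612.49698.

[7] A. Ambainis, "A better lower bound for quantum algorithms searching an ordered list," in *FOCS*, 1999.

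[8] P. Høyer, J. Neerbek, and Y. Shi, "Quantum complexities of ordered searching, sorting, and element distinctness," *Algorithmica*, vol. 34, 2002.

[9] A. M. Childs, A. J. Landahl, and P. A. Parrilo, "Quantum algorithms for the ordered search problem via semidefinite programming," *Phys. Rev. A*, vol. 75, 2007.

[10] R. A. Servedio and S. J. Gortler, "Equivalences and separations between quantum and classical learnability," *SIAM J. Comput.*, vol. 33, 2004.

[11] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[12] J. Cheriyan and S. N. Maheshwari, "Finding nonseparating induced cycles and independent spanning trees in 3-connected graphs," *J. Algorithms*, vol. 9, 1988.

[13] A. Zehavi and A. Itai, "Three tree-paths," *J. Graph Theory*, vol. 13, 1989.

[14] A. Ambainis, "Quantum lower bounds by quantum arguments," *J. Comput. Syst. Sci.*, vol. 64, 2002.

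[15] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," in *SODA*, 2014.

[16] N. J. A. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. W. S. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," in *INFOCOM*, 2007.

[17] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," in *ISIT*, 2010.

[18] S. Alstrup, C. Gavoille, H. Kaplan, and T. Rauhe, "Nearest common ancestors: A survey and a new algorithm for a distributed environment," *Theory Comput. Syst.*, vol. 37, 2004.

[19] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952, ch. IX.
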